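# Optimal stochastic edge radii for distance-based tree reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gascuel and Steel proved that, when the leaf-to-leaf distances of a phylogenetic tree carry independent normal errors, no reconstruction method has a limiting stochastic safety radius above 1. We strengthen this theorem to a bound on the loss of individual edges, valid at every noise level and for trees that also have arbitrarily short edges. A polynomial-time method matches the bound up to an absolute constant, unless the noise is extremely small. This gives the order of the optimal Robinson–Foulds error, and a necessary and sufficient condition for recovering all edges above a given length. It also determines the optimal 'stochastic edge radius', a notion whose study Gascuel and Steel proposed. The value is $\sqrt2$ for one edge and $1/\sqrt2$ for all long edges at once.

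## 1 Introduction

Evolutionary trees are often estimated from distances between present-day species. These distances contain errors, and a large tree will usually have some edges that are too short to be resolved. It is therefore useful to know which parts of a tree can be recovered when the whole cannot.

Gascuel and Steel [9] studied binary trees with $n$ leaves whose distances carry independent normal errors of variance $\sigma^2=c^2/\log n$. Let $w_{\min}$ be the shortest interior edge length. They showed that a quartet method recovers the tree when $c/w_{\min}$ is a constant below $1/\sqrt2$. Their main theorem states that no method can do so for all trees when this constant exceeds 1. In their simulations most edges survived well beyond this limit, and they proposed developing a theory for individual edges.

This paper gives such a theory, with matching upper and lower bounds. Call an interior edge *long* if its length is at least $w$, and suppose that contracting the other interior edges leaves maximum degree at most $\Delta$. For $\sigma\ge w/\sqrt n$, we show that the best worst-case probability of losing a long edge is, up to absolute constants,
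$$p=\mathbb P\Big(\max_{1\le i\le\Delta}Z_i\ge Z_0+2w/\sigma\Big),$$
where the $Z_i$ are independent standard normal variables. Thus, for bounded $\Delta$, a small constant noise level costs only a small fraction of the edges, however large the tree. All long edges can be recovered with probability tending to 1 precisely when
$$w^2/\sigma^2-\log(n\Delta)+\tfrac12\log\log n\to\infty .$$
The main theorem of [9] follows from the case $\Delta=3$.

### 1.1 Earlier work

Atteson [1] introduced safety radii and edge radii for worst-case errors. The optimal edge radius in that setting is $1/2$, while Neighbor-Joining has edge radius $1/4$ [12] and two minimum evolution heuristics achieve $1/3$ [4]. The methods of [6, 10] also recover long edges in the presence of short ones, provided that the distances they use are accurate to within a fraction of $w$. In the stochastic model the largest error is about $2c$, so even an optimal worst-case edge radius guarantees recovery only for $c<w/4$. Stochastic safety radii for five leaves were studied by Xi et al. [14].

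The quantity $p$ is the classical error probability for orthogonal signals in Gaussian noise [8, Chapter 8]. Our two edge radii correspond to the thresholds for almost exact and exact recovery of a Gaussian planted matching [5, 7], and our impossibility proof places such matchings inside the construction of [9]. Most of the work lies in the converse: no tree is harder than this construction by more than a constant factor.

## 2 Stochastic edge radius

Let $T$ be a binary phylogenetic tree on a set $X$ of $n$ leaves, with positive edge lengths and tree metric $d$. We observe
$$\delta(x,y)=d(x,y)+\epsilon_{xy},$$
where $\epsilon_{xy}=\epsilon_{yx}$ and $\epsilon_{xx}=0$. In the *random errors model* of [9], the $\binom n2$ errors are independent $N(0,\sigma^2)$ variables. This model is assumed unless we say otherwise.

More generally, call the errors *$\sigma$-dominated* if they are jointly normal with mean zero and their covariance matrix has no eigenvalue above $\sigma^2$. This allows unequal variances and correlations.

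A *method*, possibly randomised, maps $\delta$ to a phylogenetic tree on $X$. It *loses* an edge of $T$ if the split of $X$ induced by that edge is absent from its output.

Write $\Psi(x)=\mathbb P(N(0,1)>x)$. For independent standard normal variables $Z_0,Z_1,\dots$ and $\mu\ge0$, put
$$p_N(\mu)=\mathbb P\Big(\max_{1\le i\le N}Z_i\ge Z_0+\mu\Big).$$
This increases with $N$ and decreases with $\mu$. The following facts are proved in the Appendix.

**Lemma 1.**

(a) $p_1(\mu)=\Psi(\mu/\sqrt2)$, and $p_{jN}(\mu)\le j\,p_N(\mu)$ for integers $j\ge1$.

(b) If $0\le\mu'\le\mu$, then $p_N(\mu')\le e^{(\mu+2)(\mu-\mu')}p_N(\mu)$.

(c) If $N\Psi(\mu)\ge1$, then $p_N(\mu)\ge1/4$.

(d) If $N\Psi(\mu/2)\le1$, then $p_N(\mu)\ge Np_1(\mu)/40$.

### 2.1 Example: a hidden cherry

Suppose that leaves $a,b_0,\dots,b_N$ all lie at distance $2w$ from a central vertex. The leaf $a$ and one unknown $b_j$ form a cherry on a stem of length $w$, and the other leaves are attached directly to the centre. Then $d(a,b_j)=2w$, and all other distances equal $4w$.

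Maximum likelihood pairs $a$ with the $b_i$ that appears closest, and it errs with probability $p_N(2w/\sigma)$. Resolving the centre with very short edges barely changes this. Short edges therefore matter because they increase the number of competitors of a long edge.

### 2.2 General trees

Given $w>0$, call an interior edge *long* if its length is at least $w$, and *short* otherwise. For $3\le\Delta\le n$, let $\mathcal T(n,w,\Delta)$ be the class of binary trees on $X$ that have maximum degree at most $\Delta$ once their short edges are contracted. The case $\Delta=3$ says that $w_{\min}\ge w$, and the case $\Delta=n$ imposes no restriction. Throughout,
$$\theta=w^2/\sigma^2,\qquad \mu=2w/\sigma=2\sqrt\theta,\qquad p=p_\Delta(\mu).$$

Now write $\sigma^2=c^2/\log n$. As in [9], a method has *limiting stochastic safety radius* $r$ if, for each $0<s<r$, it returns $T$ with probability tending to 1, uniformly over $c$ and $T$ with $c<s\,w_{\min}$.

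**Definition [Limiting stochastic edge radii].** A method has *edge radius* $r$ if, for each $0<s<r$, its probability of losing a given interior edge of length at least $c/s$ tends to 0 as $n\to\infty$, uniformly over $c$, the tree and the edge. It has *simultaneous edge radius* $r$ if the same holds for its probability of losing at least one such edge.

## 3 Theoretical Results

We first construct a method that loses each long edge with probability $O(p)$ (Theorem 1). We then show that no method does better (Theorem 2), and deduce the optimal error rate, threshold and radii.

### 3.1 A reconstruction method

Write $\bar C=X\setminus C$. A *side* is either part of a split of $T$. A *clade* is a side with at most $n/2$ leaves, and it is *long* if its edge is long. A family of sets is *laminar* if any two members are nested or disjoint.

We use the splits-equivalence theorem [13, Theorem 3.1.4]: a collection of splits is displayed by a phylogenetic tree if and only if, for any two of them, a part of one is disjoint from a part of the other. Hence the clades form a laminar family, and the splits defined by any laminar family are displayed by some binary tree.

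For nonempty $Y,Z\subseteq X$, let $\delta(Y,Z)$ and $\epsilon(Y,Z)$ denote averages over $Y\times Z$. Put
$$q_\delta(x,a;y,b)=\delta(x,b)+\delta(y,a)-\delta(x,a)-\delta(y,b),$$
and define $q_d$ likewise. Let $[u,v]$ be the path from $u$ to $v$ in $T$. The triangle inequality gives two facts, valid also when some of the leaves coincide.

- **(Q1)** If a long edge separates $x,a$ from $y,b$, then $q_d(x,a;y,b)\ge2w$.
- **(Q2)** If $q_d(x,a;y,b)>0$, then $[x,a]$ and $[y,b]$ have no common vertex.

The method $M_\tau$ has a parameter $\tau>0$ and uses an absolute integer constant $K$, fixed in the proof below. If $n<2K$, it returns any binary tree. Otherwise it grows a laminar family $\mathcal H$, starting from $\{X\}$. Ties are broken by a fixed rule.

The *children* of $H\in\mathcal H$ are the maximal members properly contained in $H$. The *cell* of $H$ is the set of its leaves that lie in no child. The *blocks* of $H$ are its children, the singletons of its cell, and $\bar H$ if nonempty. These blocks partition $X$, and the cells of different members are disjoint.

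**Phase 1 (large clades).** Perform rounds $k=\lfloor n/2\rfloor,\dots,K$ in decreasing order. In round $k$, take each $H\in\mathcal H$ whose cell $U$ has at least $k$ leaves, and each ordered pair $L,R$ of disjoint 16-element subsets of $X$.

1. Let $C'$ consist of the $k$ leaves $x\in U$ with the smallest values of $\delta(x,L)-\delta(x,R)$.
2. Say that $x$ *beats* $y$ if $q_\delta(x,a;y,b)>0$ for more than half of the pairs $(a,b)\in C'\times\overline{C'}$. Let $C$ consist of the $k$ leaves of $U$ that beat the most leaves of $U$.
3. The set $C$ *passes* if, for every $x\in C$ and every block $Y$ of $H$ disjoint from $C$, at least $9/10$ of the triples $(a,y,b)\in C\times Y\times\bar C$ satisfy $q_\delta(x,a;y,b)\ge\tau$.

At the end of the round, add to $\mathcal H$ a maximal pairwise disjoint collection of the sets that passed.

**Phase 2 (small clades).** Fix in advance a partition of $X$ into $2K$ *outgroups*, each of size at least $n/(4K)$. For each cell $U$ left by Phase 1 and each outgroup $O$, run average linkage on $U\setminus O$ with the dissimilarity
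$$D_O(x,y)=\delta(x,y)-\delta(x,O)-\delta(y,O).$$
That is, start from singletons and repeatedly merge two clusters with the smallest average dissimilarity. Add to $\mathcal H$ every set that is a cluster in more than $K$ of the $2K$ runs for $U$. Any two such sets occur in a common run, so $\mathcal H$ stays laminar. Return a binary tree displaying the splits defined by $\mathcal H$.

The method uses $O(n^{37})$ arithmetic operations. Several of its ingredients are familiar. Step 1 is an averaged form of the sorting step in [6], and step 3 is in the spirit of quartet cleaning [3]. Phase 2 combines the Farris transform (see [13]) with majority-rule consensus [11], and its analysis starts from the stability argument for average linkage in [2].

**Theorem 1.** *There is an absolute constant $\Gamma$ with the following property. Let $T\in\mathcal T(n,w,\Delta)$, let the errors be $\sigma$-dominated, and suppose that $\theta\le n$. Then, for every long edge $f$ of $T$,*
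$$\mathbb P\big(M_\tau\text{ loses }f\text{ for some }\tau\in[w/25,w]\big)\le\Gamma p .$$

*Proof.* Let $A$ be a clade cut off by $f$. We show that, in round $k$, the cell containing $A$ lies in a non-random set of at most $\Delta k$ leaves. Union bounds can then be taken over this set, and mistakes elsewhere in the tree do no harm. Phase 1 either finds $A$ or leaves it with $O(\Delta)$ competitors, as in Section 2.1.

Let $\theta_0=\max\{10^7,2K\}$. If $\theta<\theta_0$, then $p\ge\Psi(\sqrt{2\theta_0})$. If $\theta\ge\theta_0$ and $\Delta>e^{3\theta}$, then $p\ge1/4$ by Lemma 1(c), since $\Psi(2\sqrt\theta)\ge e^{-3\theta}$. Both cases are covered by taking $\Gamma$ large. We may therefore assume that
$$n\ge\theta\ge\theta_0,\qquad \Delta\le e^{3\theta}.$$
In this range $p\ge\Psi(\sqrt{2\theta})\ge e^{-2\theta}$.

*Step 1: neighbourhoods of $A$.* For $|A|\le k\le n/2$, let $G_k$ be the smallest long clade that contains $A$ and has more than $k$ leaves. If there is none, let $G_k=X$. Among the maximal long clades properly contained in $G_k$, call those with more than $k$ leaves *big*. Let $V_k$ be the set of leaves of $G_k$ that lie in no big clade. The *atoms* at level $k$ are the big clades, the singletons of $V_k$, and $\bar G_k$ if nonempty. They partition $X$.

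Consider the maximal long clades properly contained in $G_k$, the remaining single leaves of $G_k$, and $\bar G_k$ if nonempty. These are the branches at one vertex of the contracted tree, unless $G_k=X$ and a long edge halves $X$, in which case they are the two halves. There are thus at most $\Delta$ of them, and each contains at most $k$ atoms.

Let $\mathcal S_k$ be the family of sides that are unions of atoms. A tree with $N$ leaves has fewer than $2N$ splits, so
$$|V_k|\le\Delta k,\qquad |\mathcal S_k|\le4\Delta k. \tag{1}$$
None of these objects depends on the errors.

*Step 2: a good event.* If $u_1,\dots,u_j$ are orthogonal vectors of squared norm at most $v$, then
$$\mathbb P\big(|\langle u_i,\epsilon\rangle|\ge t\text{ for all }i\big)\le\big(2e^{-t^2/(2v\sigma^2)}\big)^j. \tag{2}$$
Indeed, on this event one of the $2^j$ sums $\sum_i\pm\langle u_i,\epsilon\rangle$ is at least $jt$, and each sum has variance at most $jv\sigma^2$.

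Put $\zeta=1/100$ and $\kappa=10^{-7}$. Call a pair $(y,z)$ *bad* if $|\epsilon_{yz}|\ge w/100$, and let $\beta(Y,Z)$ be the proportion of bad pairs in $Y\times Z$. Let $N=|Y||Z|$. If $\beta(Y,Z)>\zeta$, then at least $\zeta N/2$ distinct unordered pairs are bad. There are at most $2^N$ choices for these pairs, so (2) and $\theta\ge10^7$ give
$$\mathbb P\big(\beta(Y,Z)>\zeta\big)\le4^Ne^{-\theta N/(4\cdot10^6)}\le e^{-\kappa\theta|Y||Z|}. \tag{3}$$

For each long clade $C$ with $|C|\ge K$, fix 16-element sets $L_C\subseteq C$ and $R_C\subseteq\bar C$. Let $\mathcal E$ be the event that the following hold, the last three for every $k$ with $\max\{K,|A|\}\le k\le n/2$.

- **(E0)** $\beta(x,X)\le\zeta$ for every $x\in X$.
- **(E1)** $\beta(Y,Z)\le\zeta$ for all $Y,Z\in\mathcal S_k$ with $|Z|\ge k/2$.
- **(E2)** $\beta(Y,C)\le\zeta$ whenever $C$ is a $k$-subset of $V_k$, and $Y$ is either a $\lceil\zeta k\rceil$-subset of $V_k$ or a member of $\mathcal S_k$ with $|Y|\ge k$.
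- **(E3)** For every long clade $C\subseteq V_k$ of size $k$, fewer than $\zeta k$ leaves $z\in V_k\setminus(L_C\cup R_C)$ satisfy $|\epsilon(z,L_C)-\epsilon(z,R_C)|\ge w$.

In (E3) there are at most $\Delta$ clades, since they are disjoint. For each one, the coefficient vectors of the variables concerned have disjoint supports and squared norm $1/8$. By (1)–(3) and $\binom Nj\le(eN/j)^j$, the probability that one of (E1)–(E3) fails at level $k$ is at most
$$(4\Delta k)^2e^{-\kappa\theta k/2}+2(\Delta k)^{2k}e^{-\kappa\zeta\theta k^2}+\Delta\big(600\Delta e^{-4\theta}\big)^{\lceil\zeta k\rceil}.$$
We have $\Delta\le e^{3\theta}$ and $4\Delta k\le e^{\theta(4+\log k)}$. So there is an absolute $K\ge3200$ such that this sum is at most $e^{-\kappa\theta k/4}$ for all $k\ge K$ and $\theta\ge10^7$. Likewise, (E0) fails with probability at most $ne^{-\kappa\theta n}\le e^{-\kappa\theta n/4}$. Enlarging $K$ if necessary, we obtain
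$$\mathbb P(\mathcal E^c)\le\sum_{k\ge K}e^{-\kappa\theta k/4}\le e^{-2\theta}\le p. \tag{4}$$

Assume now that $\mathcal E$ holds, and fix any $\tau\in[w/25,w]$. Given $x$, $Y$ and a set $C$ with $|C|\le n/2$, call a triple $(a,y,b)\in C\times Y\times\bar C$ *clean* if none of the four pairs in $q_\delta(x,a;y,b)$ is bad. A clean triple has $|q_\delta-q_d|<w/25$. By (E0), both $\beta(x,\bar C)$ and $\beta(Y,\bar C)$ are at most $2\zeta$. Hence the proportion of triples that are not clean is at most
$$4\zeta+\beta(x,C)+\beta(Y,C). \tag{5}$$

*Step 3: an invariant.* Let $k\ge|A|$. At the start of round $k$ (or at the end of Phase 1, if $k=K-1$), let $H$ be the smallest member of $\mathcal H$ containing $A$, and let $U$ be its cell. We shall maintain the following statement.

> **($I_k$)** $H$ is $X$ or a clade, its children are clades, and every long clade $Q\subsetneq H$ with $|Q|>k$ lies in a child of $H$.

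We first check that ($I_k$) implies
$$A\subseteq U\subseteq V_k,\quad\text{and every block of }H\text{ belongs to }\mathcal S_k. \tag{6}$$
Every member of $\mathcal H$ has more than $k$ leaves, so a child meeting $A$ would contain $A$. Hence $A\subseteq U$. The sets $H$ and $G_k$ are nested, and $G_k\subsetneq H$ would put $A$ in a child. Hence $\bar G_k\subseteq\bar H$.

By the minimality of $G_k$, a big clade does not contain $A$. It is therefore disjoint from $H$ or properly contained in $H$, and so lies in $\bar H$ or in a child. It follows that $U\subseteq V_k$ and that every block is a union of atoms. Since the blocks are sides, (6) holds.

In Steps 4 and 5 we assume ($I_k$) with $k\ge K$.

*Step 4: every set $C\subseteq U$ that passes in round $k$ is a clade.* Put
$$F=\{z\in U:\beta(z,C)>3\zeta\}.$$
By (E2), $|F|<\zeta k$. Choose a centroid $\alpha$ of $C$, that is, a vertex such that each component of $T-\alpha$ contains at most half of $C$. Choose a centroid $\omega$ of $\bar C$ in the same way.

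Let $x\in C\setminus F$, and let $Y$ be a block disjoint from $C\cup F$. Then $\beta(Y,C)\le3\zeta$. For a singleton of $U$ this is the definition of $F$, and for the other blocks, which have at least $k$ leaves, it follows from (E2). By (5), at least $9/10$ of the triples are clean. Since $C$ passes and $\tau\ge w/25$, at least $8/10$ of the triples have $q_d>0$. So some $y\in Y$ has $q_d(x,a;y,b)>0$ for at least $8/10$ of the pairs $(a,b)\in C\times\bar C$.

At least half of the $a\in C$ satisfy $[x,\alpha]\subseteq[x,a]$, and at least half of the $b\in\bar C$ satisfy $[y,\omega]\subseteq[y,b]$. As $8/10+1/4>1$, some pair has all three properties. By (Q2), $[x,\alpha]$ and $[y,\omega]$ are disjoint.

The same holds for every $y'\in Y$. Indeed, $[y',\omega]\subseteq[y',y]\cup[y,\omega]$, and $[y',y]$ misses $[x,a]$ because $Y$ is a side disjoint from $C$. Consequently the subtrees
$$\bigcup_{x\in C\setminus F}[x,\alpha]\qquad\text{and}\qquad\bigcup_{y\in\bar C\setminus F}[y,\omega]$$
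are disjoint. An edge between them has a side $C_0$ whose symmetric difference with $C$ lies in $F$.

Now $C_0\subseteq V_k$, so $C_0\in\mathcal S_k$, and $k/2\le|C_0|\le2k$. By (E1), each $z\in U$ forms at most $\zeta|C_0|+|F|\le3\zeta k$ bad pairs with $C$. Thus $F$ is empty, and $C=C_0$ is a clade.

*Step 5: every long clade $C\subseteq U$ of size $k$ is generated in round $k$ and passes.* Let $x\in C$, and let $Y$ be a block disjoint from $C$. By (E1) and (5), a proportion at least $1-6\zeta$ of the triples are clean. By (Q1), these satisfy $q_\delta>2w-w/25>\tau$. So $C$ passes if it is generated.

Take $L=L_C$ and $R=R_C$. Call a leaf *exceptional* if it lies in $L\cup R$ or is counted in (E3). There are at most $\zeta k+32\le2\zeta k$ exceptional leaves. Averaging (Q1) over $L\times R$ shows that, in the sorting step, every non-exceptional leaf of $C$ strictly precedes every non-exceptional leaf of $U\setminus C$. So at least one of $C\setminus C'$ and $C'\setminus C$ consists of exceptional leaves. These two sets have equal size, so both have at most $2\zeta k$ leaves.

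The products $C\times\bar C$ and $C'\times\overline{C'}$ have equal size, and they share a proportion at least $1-4\zeta$ of their elements. For $x\in C$ and $y\in U\setminus C$, we thus have $q_\delta(x,a;y,b)>0$ on a proportion at least $1-10\zeta$ of $C'\times\overline{C'}$. So $x$ beats $y$. Exchanging $x$ and $y$ changes the sign of $q_\delta$, so $y$ does not beat $x$.

Each leaf of $C$ therefore beats at least $|U|-k$ leaves of $U$, and each other leaf of $U$ beats fewer. Hence $C$ is generated.

*Step 6: induction.* The statement ($I_{\lfloor n/2\rfloor}$) is trivial. Suppose that ($I_k$) holds with $k\ge\max\{K,|A|\}$. Distinct clades of equal size are disjoint. So, by Steps 4 and 5, round $k$ adds only clades inside $U$, and it adds every long clade of size $k$ in $U$. If $k=|A|$, it adds $A$.

Suppose that $k>|A|$. If an added clade contains $A$, it becomes the new $H$. It has $k$ leaves and no children, so ($I_{k-1}$) holds. Otherwise $H$ is unchanged. A long clade of size $k$ in $H$ either meets an old child, and so lies in it, or lies in $U$ and has just been added. Again ($I_{k-1}$) holds.

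If $|A|\ge K$, the theorem now follows from (4). Otherwise, by (6), Phase 1 ends with $A\subseteq U\subseteq V$, where $V=V_{K-1}$ is non-random and $|V|\le K\Delta$.

*Step 7: Phase 2.* Since $|A|<K$, more than $K$ outgroups miss $A$. If $f$ is lost, then $A$ fails to be a cluster in the run for one such outgroup $O$.

In that run, consider the first merger of a cluster $B\subseteq A$ with a cluster $B'$ disjoint from $A$. The set $B^*=A\setminus B$ is a nonempty union of current clusters, so $D_O(B,B')\le D_O(B,B^*)$. Hence some $b\in B'$ satisfies $D_O(B,b)\le D_O(B,B^*)$, which reads
$$\delta(B,b)+\delta(B^*,O)-\delta(B,B^*)-\delta(b,O)\le0.$$
With $d$ in place of $\delta$, the left side is at least $2w$, by (Q1). Put
$$W_b=\epsilon(b,O)-\epsilon(b,B),\qquad W_0=\epsilon(B^*,O)-\epsilon(B^*,B).$$
We have shown that
$$W_b\ge W_0+2w\quad\text{for some }b\in V\setminus(A\cup O). \tag{7}$$
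This event does not involve $\tau$. We bound its unconditional probability for fixed $B$ and $O$.

The coefficient vectors of $W_0$ and the $W_b$ have disjoint supports and squared norms at most $1+h$, where $h=4K/n$. So there is an independent centred normal vector $W'$ such that $W+W'$ has covariance $(1+h)\sigma^2I$. Given $W$ and a leaf $b$ as in (7), we have $W'_b\ge W'_0$ with probability at least $1/2$. Thus (7) has probability at most $2p_{K\Delta}(\mu')$, where $\mu'=\mu/\sqrt{1+h}$.

Since $\mu\ge2$ and $\theta\le n$,
$$(\mu+2)(\mu-\mu')\le(\mu+2)\mu h/2\le\mu^2h\le16K.$$
By Lemma 1(a) and (b), the probability of (7) is at most $2Ke^{16K}p$. There are at most $2K\cdot2^K$ choices of $O$ and $B$. Summing over these and adding (4) completes the proof. $\square$

### 3.2 A bound for every method

**Theorem 2.** *Let $n\ge9$, $3\le\Delta\le n$ and $w,\sigma>0$, and put $m=\min\{\lfloor(\Delta-1)/2\rfloor,\lfloor n/9\rfloor\}$. Consider any method, which may depend on $w$, $\sigma$ and $\Delta$, and let $\Lambda$ be the number of long edges that it loses. With $T$ ranging over $\mathcal T(n,w,\Delta)$ and $f$ over its long edges,*
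$$\sup_{T,f}\mathbb P(f\text{ is lost})\ge p_m(\mu)\ge\frac p{18},\qquad \sup_T\mathbb E\Lambda\ge\frac{np}{72},\qquad \inf_T\mathbb P(\Lambda=0)\le e^{-np/72}.$$

*Proof.* We pack $\Theta(n)$ hidden cherries into one tree by letting them share their competitors. For $m=1$ this is essentially the construction of [9].

A *gadget* has a hub vertex, leaves $a_1,\dots,a_m$ and $b_1,\dots,b_{2m}$, and an injection $\pi:\{1,\dots,m\}\to\{1,\dots,2m\}$. For each $i$, the leaves $a_i$ and $b_{\pi(i)}$ form a cherry with pendant lengths $w$, joined to the hub by an edge of length $w$. The $m$ unused leaves $b_j$ are joined to the hub by edges of length $2w$.

Let $g=\lfloor n/(3m)\rfloor$, so that $g\ge3$ and $gm\ge n/4$. Take a binary tree with $g+n-3mg$ leaves and all edge lengths $w$, and identify $g$ of its leaves with the hubs of $g$ gadgets. Choose their injections independently and uniformly. Within a gadget, $d(a_i,b_j)$ equals $2w$ if $j=\pi(i)$ and $4w$ otherwise. No other distance depends on the injections.

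An output tree pairs each $a_i$ in a cherry with at most one $b_j$, so it supplies a guess for $\pi(i)$. This guess is correct whenever the edge of that cherry is recovered. As in [9], we use the fact that, under a uniform prior on a finite set, maximum likelihood maximises the probability of a correct guess.

First reveal all values of the injections except one value $\pi(i)$. This value is uniform over $m+1$ possibilities, and maximum likelihood chooses the one that minimises $\delta(a_i,b_j)$. It errs with probability $p_m(\mu)$. So, on average over the prior, each of the $gm$ cherry edges is lost with probability at least $p_m(\mu)$.

Next consider guessing all the injections. Maximum likelihood minimises $\sum_i\delta(a_i,b_{\pi(i)})$ in each gadget. It succeeds only if, for every $i$ in every gadget, $\delta(a_i,b_{\pi(i)})\le\delta(a_i,b_j)$ for all $m$ unused leaves $b_j$. Given the injections, these $gm$ events involve disjoint sets of errors, and each has probability $1-p_m(\mu)$. So the average of $\mathbb P(\Lambda=0)$ is at most $\exp(-gm\,p_m(\mu))$.

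Since $m\ge\Delta/18$, Lemma 1(a) gives $p_m(\mu)\ge p/18$. The three bounds follow for this finite family of trees.

Finally, if $m>1$, resolve each hub using edges of length $t<w$. The hubs have degree $2m+1\le\Delta$, so the resulting binary trees belong to $\mathcal T(n,w,\Delta)$. As $t\to0$, the laws of $\delta$ converge in total variation to those just considered, and the bounds carry over. $\square$

### 3.3 Error rates, thresholds and radii

Write $a\asymp b$ if $a/b$ lies between two positive absolute constants. Theorems 1 and 2 give the following at once.

**Corollary 1.** *If $n\ge9$, $3\le\Delta\le n$ and $w^2/\sigma^2\le n$, then*
$$\inf_M\ \sup_{T\in\mathcal T(n,w,\Delta)}\mathbb E\Lambda\ \asymp\ n\,p_\Delta(2w/\sigma),$$
*where the infimum is over all methods. The polynomial-time method $M_w$ attains this order.*

For $\Delta=3$ every interior edge is long. The Robinson–Foulds distance between $T$ and the output, which counts the splits present in only one of them, then lies between $\Lambda$ and $2\Lambda$. Its optimal worst-case expectation is therefore of order
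$$n\,\Psi(\sqrt2\,w/\sigma).$$
This holds in particular when $\sigma$ is constant. For $\sigma^2=c^2/\log n$ with $c/w$ fixed, the order is $n^{1-w^2/c^2}/\sqrt{\log n}$.

**Corollary 2.** *Let $w$, $\sigma$ and $\Delta$ depend on $n$ in any way, with $3\le\Delta\le n$, and put*
$$x_n=w^2/\sigma^2-\log(n\Delta)+\tfrac12\log\log n.$$
*Some method, allowed to depend on $w$ and $\sigma$, recovers all long edges with probability tending to 1 uniformly on $\mathcal T(n,w,\Delta)$ if and only if $x_n\to\infty$. If $x_n\to-\infty$, the worst-case success probability of every method tends to 0.*

*Proof.* Suppose first that $x_n=x$ is constant. For large $n$ we have $\theta\asymp\log n$, and
$$\Delta\Psi(\mu/2)\le\Delta e^{-\theta/2}/\sqrt\theta=O\big((\log n)^{-1/4}\big).$$
Lemma 1(a) and (d) then give
$$np\asymp n\Delta\Psi(\sqrt{2\theta})\asymp n\Delta e^{-\theta}/\sqrt\theta\asymp e^{-x}.$$
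Since $p$ decreases with $\theta$, it follows in general that $np\to0$ if and only if $x_n\to\infty$, and that $np\to\infty$ if $x_n\to-\infty$.

The negative statements now follow from Theorem 2. The positive statement follows from Theorem 1 and a union bound when $\theta\le n$. When $\theta>n$, apply Theorem 1 with $w$ replaced by $\sigma\sqrt n$ and $\Delta$ by $n$. The failure probability is then at most $\Gamma n^2e^{-n}$. $\square$

For $\Delta=n^{\gamma+o(1)}$, the critical value of $c/w$ is thus $1/\sqrt{1+\gamma}$. Our last result removes the need to know $w$ or $\sigma$.

**Theorem 3.** *No method has edge radius greater than $\sqrt2$, or simultaneous edge radius greater than $1/\sqrt2$. A single polynomial-time method, whose only input is $\delta$, attains both values and has limiting stochastic safety radius 1.*

*Proof.* Fix $s>0$ and put $w=c/s$, so that $\theta=(\log n)/s^2$ and $\mu=2\sqrt{\log n}/s$. Recall that $\max_{i\le N}Z_i/\sqrt{2\log N}\to1$ in probability. For $n/18\le N\le n$, it follows that $p_N(\mu)\to0$ if $s<\sqrt2$, and $p_N(\mu)\to1$ if $s>\sqrt2$. Theorem 2 and Corollary 2, with $\Delta=n$, give the two impossibility statements.

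For any four leaves, form the three sums $\delta(x,y)+\delta(z,t)$ given by their pairings, and take the gap between the largest and the second largest. Let $\hat c$ be the greatest such gap. Our method is $M_\tau$ with $\tau=\hat c/17$; if $\hat c=0$, take any positive $\tau$. We claim that
$$\mathbb P(c\le\hat c\le12c)\to1, \tag{8}$$
uniformly over $c$ and $T$.

For $d$ all the gaps are zero, by the four-point condition. So $\hat c\le4\max|\epsilon_{xy}|$, and this maximum exceeds $3c$ with probability at most $n^2n^{-9/2}$.

For the lower bound, take $\lfloor n/4\rfloor$ disjoint sets of four leaves. In each, choose a pairing with largest $d$-sum. The gap is at least $c$ if the first error in that sum is at least $c$, the second is nonnegative, and the other four errors are nonpositive. These events are independent for the different sets, and each has probability $\Psi(\sqrt{\log n})/32=n^{-1/2+o(1)}$. One of them therefore occurs with probability tending to 1, which proves (8).

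If $c\le\hat c\le12c$ and $0.7\le s\le\sqrt2$, then $\tau\in[w/25,w]$. Theorem 1 covers all such $\tau$ at once, so it applies although $\tau$ depends on the data. Apart from the event excluded in (8), the failure probabilities are bounded as follows.

- For one edge and $s<\sqrt2$, the bound is $\Gamma p_n(\mu)\to0$.
- For all long edges and $s<1/\sqrt2$, it is $\Gamma n\,p_n(\mu)\le\Gamma n^{2-1/s^2}\to0$.
- For a whole tree with $w_{\min}\ge w$ and $s<1$, it is $\Gamma n\,p_3(\mu)\le3\Gamma n^{1-1/s^2}\to0$.

Each requirement becomes weaker as $s$ decreases, and $0.7<1/\sqrt2$, so smaller values of $s$ are covered too. $\square$

## 4 Discussion

The bound of Gascuel and Steel is one case of a more general law. In the worst case, the difficulty of recovering an edge is governed by its length relative to the noise and by the number of competitors that short edges create. The number of leaves matters only through that count, and through the number of edges that must be correct at once.

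This agrees with two features of the simulations in [9]. Recovery remained frequent at $c=w_{\min}$, where $x_n=\frac12\log\log n-\log3$ tends slowly to infinity. Beyond that point only a small proportion of edges were lost, as Corollary 1 shows for an optimal method.

The method $M_\tau$ establishes what is achievable in polynomial time, but its running time and constants are far too large for practical use. We have not determined the stochastic edge radii of Neighbor-Joining, nor the best constants in Corollary 1.

Theorem 1 also bears on the question of correlated errors raised in [9]. Among all $\sigma$-dominated error distributions, independent errors are the hardest up to an absolute constant, and the method need not know the covariance. Models in which variances and covariances grow with path length can have very large eigenvalues, and their sharp thresholds would require a different analysis.

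## 5 Appendix: Proof of Lemma 1

Part (a) follows from $Z_1-Z_0\sim N(0,2)$ and a union bound.

For (b), let $\phi$ be the standard normal density. We first show that $\phi(x)\le(1+x_+)\Psi(x)$, where $x_+=\max\{x,0\}$. This is clear for $x\le0$. For $x\ge0$, the function $\Psi(x)-\phi(x)/(1+x)$ has derivative $-x\phi(x)/(1+x)^2$ and tends to 0, so it is nonnegative.

Let $S=\max_{1\le i\le N}Z_i$, so that $p_N(t)=\mathbb E\,\Psi(t-S)$. For $t\ge0$,
$$-p_N'(t)=\mathbb E\,\phi(t-S)\le(1+t)p_N(t)+\mathbb E\big[(-S)_+\Psi(t-S)\big].$$
The two factors in the last expectation are monotone in $S$ in opposite directions, so their covariance is nonpositive. Also $\mathbb E(-S)_+\le\mathbb E(-Z_1)_+<1$. Hence $-p_N'(t)\le(t+2)p_N(t)$, and integration gives (b).

For (c) and (d), the inequality $1-(1-u)^N\ge\frac12\min\{1,Nu\}$ gives
$$p_N(\mu)\ge\tfrac12\,\mathbb E\min\{1,N\Psi(\mu+Z_0)\}.$$
Restricting to $Z_0\le0$ proves (c). Under the hypothesis of (d), restricting to $Z_0\ge-\mu/2$ gives
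$$p_N(\mu)\ge\tfrac N2\,\mathbb P\big(Z_1-Z_0\ge\mu,\ Z_0\ge-\mu/2\big).$$
The variables $\xi=(Z_1-Z_0)/\sqrt2$ and $\eta=(Z_1+Z_0)/\sqrt2$ are independent standard normals. The last event contains the event that $\mu/\sqrt2\le\xi\le\mu/\sqrt2+1$ and $\eta\ge1$. Since $\Psi(x+1)\le e^{-1/2}\Psi(x)$ for $x\ge0$, its probability is at least $(1-e^{-1/2})\Psi(1)p_1(\mu)\ge p_1(\mu)/20$. This proves (d). $\square$
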